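# LIMITS OF EXACT CONIC RELAXATIONS FOR ROBUST WEIGHTED LEAST SQUARES: TWO SCENARIOS ARE UNIVERSAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeyakumar and Li proved that a nonconvex weighted least squares problem, with diagonal quadratic constraints and a strictly feasible origin, has an exact second-order cone programming (SOCP) relaxation under any polytope uncertainty in its weights. Their theorem requires the linear term to be certain. We show that two scenarios, $u$ and $-u$, for this term make the problem universal when the numbers of variables and constraints are unrestricted. Its solution set can consist of two rationally isomorphic copies of any nonempty compact basic semialgebraic set. Deciding whether the SOCP relaxation is exact is complete for the existential theory of the reals. For one fixed system of constraints, no semidefinite relaxation that is affine in the weights is exact for all weights. For the variant with the constraint $u^Tx=0$, every hierarchy of such relaxations fails to converge finitely on almost every member of a fixed three-parameter family of instances. The main tool is a signed sum of square roots of affine functions that is locally nonnegative and vanishes exactly on a rational curve.

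**Key words.** nonconvex quadratic programs, robust optimization, second-order cone programming, spectrahedral shadows, universality

**AMS subject classifications.** 90C26, 90C47, 90C22, 14P10, 68Q17

## 1. Introduction

A quadratic problem with diagonal Hessians often becomes convex when it is written in the squares of its variables [3, 4]. Jeyakumar and Li [11] developed this hidden convexity for minimax problems. Their Corollary 5.1 gives an exact SOCP relaxation for robust weighted least squares problems. It needs no dimension condition, and it allows any number of constraints and of scenarios for the weights. All scenarios must, however, share one linear term.

In this paper, we ask how much of that result survives when the linear term is uncertain. We keep the weights certain and allow two scenarios:

$$
(R)\qquad \min_{x\in\mathbb R^n}\ \max_{\sigma=\pm1}\Big\{\sum_{l=1}^n w_lx_l^2+\sigma u^Tx\Big\}\quad\text{s.t.}\quad \sum_{l=1}^n\gamma_{lj}x_l^2\le r_j,\ \ j=1,\dots,q.
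$$

As in [11, Corollary 5.1], the numbers $w_l$ and $\gamma_{lj}$ may have either sign, all $r_j$ are positive, and one constraint has $\gamma_{lj}>0$ for every $l$. We assume this throughout. After a rescaling of its variables, the relaxation of [11] reads

$$
\begin{aligned}
(SOCP)\qquad \sup\ \ &\mu\\
\text{s.t.}\ \ &|\theta|\le1,\quad \lambda\in\mathbb R^q_+,\quad \mu+\textstyle\sum_j\lambda_jr_j+\sum_l z_l\le0,\\
&d_l=w_l+\textstyle\sum_j\lambda_j\gamma_{lj},\quad \|(\theta u_l,\,d_l-z_l)\|\le d_l+z_l,\quad l=1,\dots,n.
\end{aligned}
$$

As an illustration, minimize $-\|x\|^2+|u^Tx|$ subject to $x_l^2\le1$ for all $l$ and $\|x\|^2\le n$. The relaxation has value $-n$. It is exact if and only if the entries of $u$ can be split into two groups with equal sums. Thus $(R)$ is NP-hard [9] and $(SOCP)$ can fail. This example does not exclude a larger exact SOCP or semidefinite programming (SDP) relaxation. Nor does it exclude finite convergence of an SOCP hierarchy, and the study of such hierarchies is proposed at the end of [11].

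Known extensions of hidden convexity use sign conditions [7, 12] or conditions on the Lagrange multipliers [6, 16]. In the negative direction, general systems of quadratic equations are universal in the sense that goes back to Mnëv [14]. Their feasibility problem is complete for the class $\exists\mathbb R$ defined by the existential theory of the reals [1], and their convex hulls need not have semidefinite representations [15]. Such systems can be made separable by adding variables and linear equations (see, for example, [6]). This uses many linear equations, and merging them into a sum of squares destroys separability. The hardness results of Miltzow and Schmiermann [13] for curved constraints likewise use many copies of the curved constraint. In the squared variables, $(R)$ has only one nonlinear expression. To our knowledge, none of these stronger obstructions was known in that setting.

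Our main result, Theorem 4.1, shows that one linear equation is enough. Every compact basic semialgebraic set is rationally isomorphic to the positive half of a set

$$
\{x\in\mathbb R^n:(x_1^2,\dots,x_n^2)\in\Pi,\ u^Tx=0\},
$$

where $\Pi$ is a polytope. The threshold is sharp: with one linear *inequality* in place of the equation, the vectors of squares form a convex set with an SOCP description. We derive three consequences.

1. Deciding whether $(SOCP)$ is exact for a rational instance of $(R)$ is $\exists\mathbb R$-complete (Theorem 5.1).
2. For one choice of the constraints and of $u$, no SDP relaxation of $(R)$ that is affine in $w$ is exact for all $w$, whatever its size (Theorem 5.2).
3. When $u^Tx=0$ is imposed as a constraint, no countable family of such relaxations contains an exact one for each $w$ (Theorem 5.3).

The paper is organized as follows. Section 2 relates $(R)$ to the sets displayed above. Section 3 constructs a signed sum of square roots that vanishes exactly on a curve. Section 4 proves the universality theorem, and section 5 applies it to exact relaxations.

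## 2. SOCP relaxations and sets of squares

We first fix notation. For $x\in\mathbb R^n$, we write $x^2=(x_1^2,\dots,x_n^2)$. The convex hull and closure of a set $M$ are denoted by $\operatorname{co}M$ and $\operatorname{cl}M$. For a polytope $\Pi\subseteq\mathbb R^n_+$ and a vector $u\in\mathbb R^n$, let

$$
X(\Pi,u)=\{x:x^2\in\Pi,\ u^Tx=0\},\qquad X_+(\Pi,u)=X(\Pi,u)\cap\mathbb R^n_+.
$$

The squares of the feasible points of $(R)$ form the polytope

$$
F=\Big\{s\in\mathbb R^n_+:\sum_l\gamma_{lj}s_l\le r_j,\ j=1,\dots,q\Big\}.
$$

**Lemma 2.1 (value of the SOCP relaxation).** *For $(R)$, we have $\sup(SOCP)=\min\{w^Ts:s\in F\}$.*

*Proof.* The cone constraints give $d_l\ge0$ and $z_l\ge0$. Hence a feasible point stays feasible when $\theta$ and $z$ are replaced by zero. What remains is the dual of the stated linear program. ∎

*Remark 2.1 (one inequality preserves convexity).* Choosing the sign of each $x_l$ opposite to that of $u_l$ gives

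$$
\{x^2:x^2\in\Pi,\ u^Tx\le\beta\}=\Big\{s\in\Pi:-\sum_l|u_l|\sqrt{s_l}\le\beta\Big\}.
$$

This set is convex and has an SOCP description. It is the substitution used in [4] and in [11, Corollary 5.1].

The next lemma turns the sets $X(\Pi,u)$ into solution sets of $(R)$.

**Lemma 2.2 (from one equation to two scenarios).** *Let $u\in\mathbb R^n$, and let*

$$
\Pi=\{s\in\mathbb R^n_+:s_1=1,\ b_j^Ts\le\beta_j\text{ for all }j\}
$$

*be contained in $[0,2]^n$. Consider $(R)$ with $w=(-1,0,\dots,0)$ and the constraints*

$$
x_1^2\le1,\qquad \|x\|^2\le2n,\qquad b_j^Tx^2+(1-\beta_j)x_1^2\le1\ \text{ for all }j. \tag{2.1}
$$

*Then $\min(R)\ge-1$, and the feasible points with objective value $-1$ are exactly the points of $X(\Pi,u)$. If $\Pi\ne\emptyset$, then $\sup(SOCP)=-1$.*

*Proof.* We have $s_1\le1$ on $F$, and $F\cap\{s_1=1\}=\Pi$. The objective is $-x_1^2+|u^Tx|$, which gives the first two claims. The last follows from Lemma 2.1. ∎

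## 3. A signed sum of square roots that vanishes on a curve

In the variables $s=x^2$, the equation defining $X_+(\Pi,u)$ is $\sum_lu_l\sqrt{s_l}=0$. To make it express many conditions at once, we will write its left-hand side as a sum of nonnegative blocks. Each block must vanish on a curved set, so its gradient must vanish there too. This section constructs such a block.

Let $a_1,\dots,a_{17}$ be distinct rational numbers or independent indeterminates. We call them *nodes*. Let $\mathcal T$ be the family of the $680$ three-element subsets of $\{1,\dots,17\}$, and put

$$
p_T(\tau)=\prod_{i\in T}(1-a_i\tau),\qquad T\in\mathcal T.
$$

**Definition 3.1 (relation).** A vector $c=(c_T)_{T\in\mathcal T}$ is a *relation* if

$$
\sum_{T\in\mathcal T}c_T\,\frac{p_T(\tau)^2}{p_T(t)}=0\quad\text{identically in }\tau\text{ and }t. \tag{3.1}
$$

Let $\mathcal P_6$ be the space of real polynomials in $\tau$ of degree at most six. Let $Z$ be the space of linear functionals $z$ on $\mathcal P_6$ with $z(1)=z(\tau)=0$, and let $z^*\in Z$ extract the coefficient of $\tau^2$. For rational nodes, define

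$$
B_c(z)=\sum_{T\in\mathcal T}c_T\,z(p_T^2)^2,\qquad z\in Z.
$$

Condition (3.1) will make the gradient of our block vanish along a curve, and $B_c$ will control its Hessian.

We obtain relations from Pythagorean triples of polynomials. For $e=0,1,2,3$, set

$$
A_e=1+e\tau,\qquad f_e^{\pm}=A_e^2-\tau^2\pm2\tau A_e,\qquad f_e^0=A_e^2+\tau^2.
$$

For a function $\varphi$ of the quadratic $f=1+f_1\tau+f_2\tau^2$, define

$$
\Lambda[\varphi]=\sum_{e=0}^3\big(\varphi(f_e^+)+\varphi(f_e^-)-2\varphi(f_e^0)\big).
$$

We also write $f^*(a)=a^2+f_1a+f_2$ and $f_{jk}=(1-a_j\tau)(1-a_k\tau)$.

**Lemma 3.1 (a Pythagorean functional).**

(i) *We have $\Lambda[f(\tau)^2]=0$, $\Lambda[1]=\Lambda[f_1]=0$, $\Lambda[f_1^2]=32$, and $\Lambda[f_2]=-16$.*

(ii) *The form $Q(z)=\Lambda[z(\tau^2f^2)^2]$ is positive semidefinite on $Z$, with kernel $\mathbb Rz^*$.*

(iii) *Let $J$ and $K$ be disjoint sets of five indices each. There are weights $\omega_{jk}$, in the field generated by the nodes indexed by $J\cup K$, such that*

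$$
\sum_{j\in J,\,k\in K}\omega_{jk}\,\varphi(f_{jk})=\Lambda[\varphi]
$$

*for every polynomial $\varphi$ in $(f_1,f_2)$ of degree at most four.*

*Proof.* (i) The identity $(f_e^+)^2+(f_e^-)^2=2(f_e^0)^2$ gives $\Lambda[f(\tau)^2]=0$. Its first three coefficients give $\Lambda[1]=\Lambda[f_1]=\Lambda[f_1^2+2f_2]=0$. The linear coefficients of $f_e^\pm$ and $f_e^0$ are $2e\pm2$ and $2e$. So each $e$ contributes $8$ to $\Lambda[f_1^2]$.

(ii) By the same identity,

$$
Q(z)=\frac12\sum_{e=0}^3z\big(\tau^2((f_e^+)^2-(f_e^-)^2)\big)^2=32\sum_{e=0}^3z\big(\tau^3A_e(A_e^2-\tau^2)\big)^2.
$$

Now

$$
A_e(A_e^2-\tau^2)=(1-\tau^2)+e(3\tau-\tau^3)+3e^2\tau^2+e^3\tau^3.
$$

The coefficients of $1,e,e^2,e^3$ are linearly independent. Hence the four polynomials obtained for $e=0,1,2,3$ span the cubics. Thus $Q(z)=0$ exactly when $z(\tau^3)=\dots=z(\tau^6)=0$.

(iii) The polynomial $\varphi(-a-b,ab)$ has degree at most four in each of $a$ and $b$. If it vanishes on a $5\times5$ grid, it is zero, and then $\varphi=0$. So the evaluations at the $f_{jk}$ span the dual of the space of such $\varphi$ over the stated field. ∎

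**Lemma 3.2 (two families of relations).** *The following vectors are relations, where unspecified entries are zero.*

(I) *Let $J,K,\omega$ be as in Lemma 3.1(iii), and let $I$ be disjoint from $J\cup K$. Suppose that $\sum_{i\in I}\alpha_ia_i^d=0$ for $d=0,1,2,3$. Take*

$$
c_{\{i,j,k\}}=\alpha_i\,\omega_{jk}\,f_{jk}^*(a_i),\qquad i\in I,\ j\in J,\ k\in K.
$$

(II) *Let $I$, $J$, and $\{k\}$ be disjoint. Suppose that $\sum_{i\in I}\alpha_ia_i^d=\sum_{j\in J}\beta_ja_j^d=0$ for $d=0,1,2$. Take*

$$
c_{\{i,j,k\}}=\alpha_i\beta_j(a_i-a_j),\qquad i\in I,\ j\in J.
$$

*Proof.* (I) Fix $f$. The polynomial $P(a)=f^*(a)(1-a\tau)^2$ has degree at most four in $a$. So $(P(a)-P(1/t))/(1-at)$ is a polynomial of degree at most three in $a$, which the weights $\alpha$ annihilate. Since $P(1/t)=t^{-4}f(t)(t-\tau)^2$, we get

$$
\sum_{i\in I}\alpha_if^*(a_i)\frac{(1-a_i\tau)^2f(\tau)^2}{(1-a_it)f(t)}=f(\tau)^2\,\frac{(t-\tau)^2}{t^4}\sum_{i\in I}\frac{\alpha_i}{1-a_it}.
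$$

Put $f=f_{jk}$, multiply by $\omega_{jk}$, and sum. The result is a multiple of $\Lambda[f(\tau)^2]=0$.

(II) Remove the common factor $(1-a_k\tau)^2/(1-a_kt)$ from (3.1). What remains is

$$
\frac1t\sum_{i\in I,\,j\in J}\alpha_i\beta_j(1-a_i\tau)^2(1-a_j\tau)^2\Big(\frac1{1-a_it}-\frac1{1-a_jt}\Big).
$$

The first part is quadratic in $a_j$ and is annihilated by $\beta$. The second is quadratic in $a_i$ and is annihilated by $\alpha$. ∎

The signs of the variables in $X(\Pi,u)$ are free. To control them later, we need a relation with no vanishing proper subsum.

**Lemma 3.3 (a definite relation without vanishing subsums).** *There are distinct rational nodes and an integer relation $c$ such that $B_c$ is negative definite on $Z$ and $\sum_{T\in\mathcal J}c_T\neq0$ for every nonempty proper subfamily $\mathcal J\subset\mathcal T$.*

*Proof. Step 1: Choosing the nodes.* Treat the nodes as indeterminates. Fix $\mathcal J$, and let $h:\mathcal T\to\{0,1\}$ be its indicator. We find a relation $c$ for which $\langle h,c\rangle=\sum_Th(T)c_T$ is a nonzero rational function of the nodes.

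We use the divided difference weights $\alpha_i=\prod_{l\in I\setminus\{i\}}(a_i-a_l)^{-1}$ on an index set $I$. They annihilate all polynomials of degree at most $|I|-2$.

Any two triples are connected by exchanging one index at a time, and $h$ is not constant. So there are $i\ne i'$ such that

$$
D(j,k)=h(\{i,j,k\})-h(\{i',j,k\})
$$

is not identically zero on the pairs $\{j,k\}$ disjoint from $\{i,i'\}$.

Suppose first that $D$ is not constant. Then $D(j,k)\ne D(j',k)$ for some distinct $j,j',k$. Take a relation of type (II) with divided difference weights on four-element sets $I\supset\{i,i'\}$ and $J\supset\{j,j'\}$. Multiply $\langle h,c\rangle$ by $(a_i-a_{i'})(a_j-a_{j'})$, and then set $a_{i'}=a_i$ and $a_{j'}=a_j$. Only four terms survive, and their sum is

$$
\frac{(D(j,k)-D(j',k))(a_i-a_j)}{\prod_{l\in I\setminus\{i,i'\}}(a_i-a_l)\,\prod_{l\in J\setminus\{j,j'\}}(a_j-a_l)}\neq0.
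$$

Suppose next that $D$ is a nonzero constant. Take a relation of type (I) with divided difference weights on a five-element set $I\supset\{i,i'\}$. Multiply $\langle h,c\rangle$ by $a_i-a_{i'}$ and set $a_{i'}=a_i$. By Lemma 3.1, the result is

$$
\frac{D\,\Lambda[f^*(a_i)]}{\prod_{l\in I\setminus\{i,i'\}}(a_i-a_l)}=\frac{-16D}{\prod_{l\in I\setminus\{i,i'\}}(a_i-a_l)}\ne0.
$$

There are finitely many families $\mathcal J$. We can therefore fix distinct rational nodes at which all these relations are defined and all these pairings are nonzero.

*Step 2: Finding a definite relation.* Partition the indices into sets $I,J,K$ of sizes $7,5,5$. For a parameter $M$, solve the Vandermonde system

$$
\sum_{i\in I}\alpha_ia_i^d=\begin{cases}0,&d=0,1,2,3,5,\\1,&d=4,\\M,&d=6.\end{cases}
$$

For the resulting relation of type (I),

$$
B_c(z)=\sum_{j,k}\omega_{jk}\sum_i\alpha_i\,W_{f_{jk},z}(a_i),
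$$

where

$$
W_{f,z}(a)=f^*(a)\big(a^2z(\tau^2f^2)-2a\,z(\tau f^2)+z(f^2)\big)^2.
$$

The polynomial $W_{f,z}$ has degree at most six in $a$. Its coefficient of $a^6$ is $z(\tau^2f^2)^2$, which has degree at most four in $(f_1,f_2)$. Hence $B_c=MQ+Q'$, where the quadratic form $Q'$ collects the coefficients of $a^4$ and does not depend on $M$.

For $z=z^*$, we have

$$
W_{f,z^*}(a)=(a^2+f_1a+f_2)(a^2-4f_1a+f_1^2+2f_2)^2.
$$

Its coefficient of $a^4$ is $10f_1^2+5f_2$. Therefore

$$
Q'(z^*)=\Lambda[10f_1^2+5f_2]=240>0.
$$

Since $Q$ is positive semidefinite with kernel $\mathbb Rz^*$, a Schur complement argument shows that $MQ+Q'$ is positive definite for large $M$.

*Step 3: Perturbing the relation.* The real relations form a linear space defined by rational equations. By Step 2, those with $B_c$ positive definite form a nonempty open subset of it. By Step 1, each equation $\sum_{T\in\mathcal J}c_T=0$ defines a proper subspace. Choose a rational point of the open set outside these finitely many subspaces, and multiply it by a suitable negative integer. ∎

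We can now state the properties of the block.

**Theorem 3.1 (a nonnegative sum of square roots with a curved zero set).** *Let $N=680$. There exist integers $c_1,\dots,c_N$, affine functions $\ell_1,\dots,\ell_N$ on $\mathbb R^6$, and univariate rational functions $\chi=(\chi_1,\dots,\chi_6)$ and $\rho_1,\dots,\rho_N$, all with rational coefficients, that have the following properties.*

(a) *We have $\ell_1\equiv1$, $\rho_1\equiv1$, $\chi(0)=0$, and $\ell_i(0)=\rho_i(0)=1$. Moreover,*

$$
\chi_1(\xi)=\xi,\qquad\chi_2(\xi)=\xi^2,\qquad\ell_i(\chi(\xi))=\rho_i(\xi)^2.
$$

(b) *For all $y$ in a neighborhood of $0$,*

$$
G(y):=\sum_{i=1}^Nc_i\sqrt{\ell_i(y)}\ge0,
$$

*with equality if and only if $y=\chi(y_1)$.*

(c) *The sum $\sum_{i\in J}c_i$ is zero if and only if $J=\emptyset$ or $J=\{1,\dots,N\}$.*

(d) *The $\ell_i$ span the affine functions on $\mathbb R^6$, and $\xi$ is a rational linear combination of the $\rho_i(\xi)$.*

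*Proof. Step 1: A homogeneous version.* Take the nodes and the relation from Lemma 3.3. Let $E_t$ denote evaluation at $t$, viewed as a linear functional on $\mathcal P_6$. For functionals $\psi$ near $E_0$, put

$$
\widehat G(\psi)=\sum_Tc_T\sqrt{\psi(p_T^2)}.
$$

This function is smooth near $E_0$, because $p_T(0)=1$.

For small $t$, all $p_T(t)$ are positive. Setting $\tau=t$ in (3.1) gives $\widehat G(E_t)=0$. The derivative of $\widehat G$ at $E_t$ in a direction $z$ is

$$
\frac12\,z\Big(\sum_Tc_T\frac{p_T^2}{p_T(t)}\Big)=0,
$$

again by (3.1). The second derivative at $E_0$ in a direction $z\in Z$ is $-\frac14B_c(z)$, which is positive definite on $Z$. By continuity of the Hessian and Taylor's theorem, there is $\kappa>0$ such that

$$
\widehat G(E_t+z)\ge\kappa\|z\|^2\quad\text{for all small }t\in\mathbb R\text{ and }z\in Z.
$$

Every $\psi$ near $E_0$ can be written as $\lambda(E_t+z)$ with $\lambda=\psi(1)$, $t=\psi(\tau)/\psi(1)$, and a small $z\in Z$. Also, $\widehat G$ is positively homogeneous of degree $1/2$. Thus $\widehat G\ge0$ near $E_0$, with equality exactly at the multiples of the $E_t$.

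*Step 2: Choosing coordinates.* Number the triples so that the first is $\{1,2,3\}$, and write $p_i,c_i$ accordingly. Let $g=\tau(1-a_2\tau)(1-a_3\tau)$. The polynomials

$$
p_1^2,\quad p_1g,\quad g^2,\quad\tau^3,\quad\tau^4,\quad\tau^5,\quad\tau^6
$$

vanish at $0$ to the orders $0,1,\dots,6$, so they form a basis of $\mathcal P_6$.

On the affine space $\{\psi:\psi(p_1^2)=1\}$, let $y_1,\dots,y_6$ be the values of $\psi$ on the last six basis elements. Put $\ell_i(y)=\psi(p_i^2)$. Then $y=0$ corresponds to $E_0$, and the zeros found in Step 1 are the functionals $E_t/p_1(t)^2$.

At such a zero,

$$
y_1=\frac{g(t)}{p_1(t)}=\frac{t}{1-a_1t},\qquad y_2=y_1^2.
$$

Substitute $t=\xi/(1+a_1\xi)$. Let $\chi(\xi)$ be the coordinate vector of this zero, and let $\rho_i(\xi)=p_i(t)/p_1(t)$. This gives (a) and (b). Part (c) follows from Lemma 3.3 and $G(0)=0$.

For three distinct nodes $a$, the polynomials $1-a\tau$ span the polynomials of degree at most one, and their squares span those of degree at most two. Taking products over three disjoint sets of three nodes shows that the $p_i$ span the cubics and the $p_i^2$ span $\mathcal P_6$. Since $\xi=g(t)/p_1(t)$, this proves (d). ∎

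## 4. Universality with one linear equation

We now use one copy of $G$ for each squaring operation in a polynomial system. After scaling, a compact basic semialgebraic set has the form

$$
V=\{\xi\in[-1,1]^k:h_1(\xi)\ge0,\dots,h_r(\xi)\ge0\} \tag{4.1}
$$

with real polynomials $h_i$.

**Theorem 4.1 (universality).** *For $V$ as in (4.1), there exist a polytope $\Pi\subseteq\{s\in[\frac12,2]^n:s_1=1\}$ and a vector $u\in\mathbb Z^n$ such that $X=X(\Pi,u)$ and $X_+=X_+(\Pi,u)$ satisfy the following.*

(i) *$X=X_+\cup(-X_+)$.*

(ii) *There is a bijection $\Phi:V\to X_+$, given by rational functions without poles on $V$.*

(iii) *There are linear maps $L_1,L_2$ such that $L_1\Phi(\xi)=L_2(\Phi(\xi)^2)=\xi$ for all $\xi\in V$.*

*If the $h_i$ have rational coefficients, so do $\Pi$, $\Phi$, $L_1$, and $L_2$. If the $h_i$ also have degree at most two, then $u$ and an inequality description of $\Pi$ can be computed in polynomial time.*

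*Proof. Step 1: Reducing to squares.* By introducing variables for monomials, we may assume that all $h_i$ have degree at most two. For each pair $i<j$, introduce $\xi_{ij}=(\xi_i+\xi_j)/2$, so that

$$
\xi_i\xi_j=2\xi_{ij}^2-\tfrac12(\xi_i^2+\xi_j^2).
$$

All new variables lie in $[-1,1]$ and are polynomials in the old ones. It is therefore enough to treat

$$
V=\{\xi\in[-1,1]^m:(\xi,\xi^2)\in\mathcal D\},
$$

where $\mathcal D\subseteq\mathbb R^{2m}$ is a polyhedron.

*Step 2: Defining $u$ and fixing the signs.* Use the data of Theorem 3.1. The variables are $x_1$ and $x_{ji}$, for $j=1,\dots,m$ and $i=2,\dots,N$. Thus $n=679m+1$. With $b=1+\sum_i|c_i|$, set

$$
u_{ji}=b^jc_i,\qquad u_1=c_1\sum_{j=1}^mb^j,\qquad\eta=\frac1{\|u\|_1}\le\frac12.
$$

The entries of $u$ sum to zero.

Consider a nonempty set of coordinates that omits the first. The sum of the corresponding entries of $u$ is $\sum_jb^j\sigma_j$, where the $\sigma_j$ are integers with $|\sigma_j|\le b-1$. By Theorem 3.1(c), they are not all zero. The highest nonzero term exceeds all lower terms together in absolute value, so the sum is a nonzero integer.

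It follows that $|u^T\varsigma|\ge2$ for every nonconstant sign vector $\varsigma\in\{\pm1\}^n$. Suppose that $|x_l^2-1|\le\eta$ for every coordinate $l$, and let $\varsigma$ be the sign vector of $x$. Then $|x_l-\varsigma_l|\le\eta$, and so $|u^Tx-u^T\varsigma|\le1$. Hence

$$
\|x^2-\mathbf 1\|_\infty\le\eta\ \text{ and }\ u^Tx=0\quad\Longrightarrow\quad\text{all coordinates of }x\text{ have the same sign}. \tag{4.2}
$$

*Step 3: Defining $\Pi$.* Fix a rational $\delta_0>0$ so small that Theorem 3.1(b) holds for $\|y\|_\infty\le\delta_0$ and

$$
|\ell_i(y)-1|\le\|y\|_\infty/\delta_0\quad\text{for all }y\text{ and }i.
$$

Then fix a rational $\varepsilon_0>0$ so small that, for $|\xi|\le\varepsilon_0$, the functions $\chi$ and $\rho_i$ have no poles and

$$
\rho_i(\xi)>0,\qquad\|\chi(\xi)\|_\infty\le\delta_0|\xi|/\varepsilon_0.
$$

These two constants do not depend on $V$. Put $\delta=\delta_0\eta$ and $\varepsilon=\varepsilon_0\eta$.

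Let $Y$ be the polytope of all $(y^1,\dots,y^m)\in(\mathbb R^6)^m$ satisfying

$$
\|y^j\|_\infty\le\delta,\quad|y_1^j|\le\varepsilon\quad(j=1,\dots,m),\qquad\Big(\big(y_1^j/\varepsilon\big)_j,\ \big(y_2^j/\varepsilon^2\big)_j\Big)\in\mathcal D.
$$

Let $\Pi$ be its image under the affine map $s_1=1$, $s_{ji}=\ell_i(y^j)$. This map is injective by Theorem 3.1(d). Every $s\in\Pi$ satisfies $\|s-\mathbf 1\|_\infty\le\eta$, so (4.2) gives (i).

*Step 4: Identifying $X_+$.* Let $x\ge0$ satisfy $x^2\in\Pi$, and let $(y^1,\dots,y^m)\in Y$ be the corresponding point. Then

$$
u^Tx=\sum_{j=1}^mb^j\,G(y^j).
$$

All terms are nonnegative. Thus $u^Tx=0$ if and only if $y^j=\chi(\varepsilon\xi_j)$ for every $j$, where $\xi_j=y_1^j/\varepsilon$. In that case $y_2^j/\varepsilon^2=\xi_j^2$, and hence $\xi\in V$.

Conversely, if $\xi\in V$, then the vectors $y^j=\chi(\varepsilon\xi_j)$ form a point of $Y$. So (ii) holds with

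$$
\Phi(\xi)=\big(1,(\rho_i(\varepsilon\xi_j))_{j,i}\big).
$$

By Theorem 3.1(d), $\varepsilon\xi_j$ is a fixed linear combination of $x_1$ and the $x_{ji}$. It is also a fixed linear combination of their squares. This gives (iii).

The construction preserves rationality. The entries of $u$ and the numbers $\delta,\varepsilon$ have $O(m)$ bits. A fixed left inverse of $y\mapsto(\ell_i(y))_i$ converts the description of $Y$ into one of $\Pi$. This proves the last claim. ∎

**Corollary 4.1 (solution sets with two scenarios).** *For every nonempty $V$ as in (4.1), there is an instance of $(R)$ whose solution set is the disjoint union $\Phi(V)\cup(-\Phi(V))$ of two rationally isomorphic copies of $V$.*

*Proof.* Combine Theorem 4.1 with Lemma 2.2. ∎

*Example 4.1 (arbitrary algebraic solutions).* Let $\vartheta\in[-1,1]$ be algebraic. Define $V=\{\vartheta\}$ by its minimal polynomial and a rational isolating interval. The resulting rational instance of $(R)$ has exactly two solutions $\pm x^*$, and the coordinates of $x^*$ generate $\mathbb Q(\vartheta)$. Here $(SOCP)$ is exact with value $-1$, and by Lemma 2.1 it is equivalent to a linear program.

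**Corollary 4.2 (arbitrary compact semialgebraic sets).** *Every compact semialgebraic set has the form $\{Lx^2:x\in X(\Pi,u)\}$ for some real polytope $\Pi$, vector $u$, and linear map $L$.*

*Proof.* Scale the set into $[-1,1]^k$. By the finiteness theorem [5, Theorem 2.7.2], it is a finite union of sets $\{\xi\in[-1,1]^k:h_{ij}(\xi)\ge0\text{ for all }j\}$. This union is the projection of

$$
\Big\{(\xi,\lambda):\xi\in[-1,1]^k,\ \lambda\ge0,\ \sum_i\lambda_i=1,\ \lambda_ih_{ij}(\xi)\ge0\text{ for all }i,j\Big\}.
$$

Apply Theorem 4.1 to this last set. ∎

## 5. Applications to exact relaxations of robust problems

We begin with the problem of recognizing exactness. The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the real solvability of a system of integer polynomial equations and inequalities. It contains NP.

We use the following result of [1]: deciding whether a system of equations of the forms $x=1$, $x+y=z$, and $xy=1$ has a solution with all variables in $[\frac12,2]$ is $\exists\mathbb R$-complete.

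**Theorem 5.1 (recognizing exactness).** *For rational instances of $(R)$, with $n$ and $q$ part of the input, both of the following problems are $\exists\mathbb R$-complete:*

(i) *deciding whether $\min(R)$ is at most a given rational number;*

(ii) *deciding whether $\min(R)=\sup(SOCP)$.*

*Proof.* Problem (i) is an existential sentence. By Lemma 2.1, $\sup(SOCP)$ is a rational lower bound that can be computed in polynomial time. So (ii) reduces to (i), and both are in $\exists\mathbb R$.

For hardness, take a system as above and halve its variables. Its solution set becomes a set $V$ of the form (4.1) with quadratic $h_i$. Compute $\Pi$ and $u$ by Theorem 4.1.

If $\Pi\neq\emptyset$, output the instance of Lemma 2.2. It has $\sup(SOCP)=-1$, and $\min(R)\le-1$ if and only if $V\ne\emptyset$.

If $\Pi=\emptyset$, which linear programming detects, then $V=\emptyset$. In this case output $\min\{-x^2+|x|:x^2\le1\}$. Its value is $0$ and its relaxation has value $-1$. ∎

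Thus, unless $\mathrm{NP}=\exists\mathbb R$, exactness cannot be characterized by certificates that are verifiable in polynomial time.

*Remark 5.1.* The entries of $u$ in the reduction have $O(m)$ bits. The theorem concerns exact decisions, and does not assert strong NP-hardness or hardness of approximation.

We next allow relaxations of any size. A *spectrahedral shadow* is a linear image of the solution set of a linear matrix inequality. Sets with an SOCP description are spectrahedral shadows. Fix all the data of a problem except $w$, and let $v(w)$ be its optimal value.

**Definition 5.1 (SDP relaxation affine in the weights).** Such a relaxation is a spectrahedral shadow $\mathcal S\subseteq\mathbb R^n\times\mathbb R$ with $\mu\le v(w)$ for all $(w,\mu)\in\mathcal S$. It is *exact at $w$* if $\sup\{\mu:(w,\mu)\in\mathcal S\}=v(w)$.

The set $\mathcal S$ may depend on the fixed data in any way. The definition covers $(SOCP)$. It also covers each level of the usual sum-of-squares hierarchies and of their SOCP variants [2, 8], since their certificates are linear in $(w,\mu)$.

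Spectrahedral shadows are preserved by affine images, affine preimages, and finite intersections. We need two further published facts.

- If $\mathcal S$ is a spectrahedral shadow, so are $\operatorname{cl}\mathcal S$ and the cone of affine functions nonnegative on $\mathcal S$ [10].
- Every semialgebraic set of dimension at least two has a polynomial image whose closed convex hull is not a spectrahedral shadow (Scheiderer [15]).

Apply the second fact to the unit sphere $\mathbb S^2\subset\mathbb R^3$. Choose $d\ge4$ at least as large as the degree of the polynomial map it supplies. Let $\nu(\zeta)\in\mathbb R^k$ list all monomials of degree at most $d$ in $\zeta\in\mathbb R^3$, beginning with $1$. Then $\operatorname{co}\nu(\mathbb S^2)$ is not a spectrahedral shadow. Translations and dilations of $\zeta$ act by invertible linear maps on $\nu(\zeta)$, so

$$
\operatorname{co}\nu(\Sigma)\text{ is not a spectrahedral shadow for any sphere }\Sigma\subset\mathbb R^3\text{ of positive radius}. \tag{5.1}
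$$

**Theorem 5.2 (no exact SDP relaxation for two scenarios).** *There are rational data $\gamma_{lj},r_j,u$ such that no SDP relaxation of $(R)$ that is affine in the weights is exact at every $w\in\mathbb R^n$.*

*Proof.* The set $V=\nu(\mathbb S^2)$ has the form (4.1) with rational polynomials. Take $\Pi,u,L_2$ from Theorem 4.1, and use the constraints (2.1). Let

$$
C=\operatorname{co}\{(x^2,t):x\text{ satisfies (2.1)},\ t\ge|u^Tx|\}.
$$

This set is the sum of a compact convex set and the upward vertical ray. It is therefore the epigraph of a proper closed convex function, and so is the intersection of the nonvertical half-spaces containing it. Also, $v(w)=\min\{w^Ts+t:(s,t)\in C\}$.

If $\mathcal S$ is exact at every $w$, it follows that

$$
C=\{(s,t):w^Ts+t\ge\mu\text{ for all }(w,\mu)\in\mathcal S\}.
$$

Hence $C$ is a spectrahedral shadow.

The inequalities $s_1\le1$ and $t\ge0$ hold on $C$. Therefore

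$$
C\cap\{s_1=1,\ t=0\}=\operatorname{co}\{(x^2,0):x\in X(\Pi,u)\}.
$$

The image of this section under $(s,t)\mapsto L_2s$ is $\operatorname{co}V$, contradicting (5.1). ∎

Theorem 5.2 rules out a single exact level in a hierarchy. It leaves open the possibility that each $w$ has its own exact level. We exclude this for the equality-constrained variant

$$
(E)\qquad\min\Big\{\sum_lw_lx_l^2:\ x^2\in\Pi,\ u^Tx=0\Big\}.
$$

This is a special case of the separable model (P) of [11]. Without its one linear equation, it is a linear program in $x^2$.

**Theorem 5.3 (no finitely convergent hierarchy with one linear equation).** *Let $\mathbb B$ be the closed unit ball of $\mathbb R^3$. There exist a real polytope $\Pi$, a vector $u$, and a polynomial map $w:\mathbb B\to\mathbb R^n$ with the following property. For every sequence of SDP relaxations of $(E)$ that are affine in the weights, and for almost every $\zeta\in\mathbb B$, no member of the sequence is exact at $w(\zeta)$.*

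*Proof. Step 1: Constructing the family.* The set

$$
V=\{g\in[-1,1]^k:g^T\nu(\zeta)\ge0\text{ for all }\zeta\in\mathbb B\}
$$

is compact, is semialgebraic by quantifier elimination, and contains $0$. By Corollary 4.2, write $V=\{Lx^2:x\in X(\Pi,u)\}$. The value of $(E)$ then satisfies

$$
v(L^Ty)=\min_{g\in V}g^Ty\quad\text{for all }y\in\mathbb R^k. \tag{5.2}
$$

Set $w(\zeta)=L^T\nu(\zeta)$. Then $v(w(\zeta))=0$ on $\mathbb B$.

*Step 2: Bounding the set where one relaxation is exact.* Let $\mathcal S$ be a relaxation. Since $v$ is continuous, $\operatorname{cl}\mathcal S$ is also a relaxation. If $\mathcal S$ is exact at $w(\zeta)$, then $\zeta$ belongs to the semialgebraic set

$$
\Omega=\{\zeta\in\mathbb B:(w(\zeta),0)\in\operatorname{cl}\mathcal S\}.
$$

Suppose that $\Omega$ has positive measure. Then it has an interior point, and so contains a sphere $\Sigma$ with some center $\zeta_0$ and radius $\varrho>0$. Since $d\ge4$, there is a vector $g_\Sigma$ with

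$$
g_\Sigma^T\nu(\zeta)=(\|\zeta-\zeta_0\|^2-\varrho^2)^2.
$$

The set

$$
H=\{y:(L^Ty,0)\in\operatorname{cl}\mathcal S,\ y_1=1,\ g_\Sigma^Ty=0\}
$$

is a spectrahedral shadow containing $\operatorname{co}\nu(\Sigma)$.

Conversely, let $y\in H$. By (5.2), $g^Ty\ge0$ whenever the polynomial $g^T\nu$ is nonnegative on $\mathbb B$. Since $y_1=1$, the separation theorem gives $y\in\operatorname{co}\nu(\mathbb B)$. The equation $g_\Sigma^Ty=0$ then gives $y\in\operatorname{co}\nu(\Sigma)$.

Thus $H=\operatorname{co}\nu(\Sigma)$, contradicting (5.1). So $\Omega$ has measure zero. A countable union of such sets also has measure zero, which completes the proof. ∎

## 6. Conclusion

With a certain linear term, robust weighted least squares has an exact SOCP relaxation for any number of weight scenarios [11]. We have shown that two opposite linear terms are enough to encode arbitrary compact basic semialgebraic sets as solution sets. As a result, exactness is $\exists\mathbb R$-complete to recognize, and it cannot in general be restored by a larger SDP relaxation that is affine in the weights.

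These results concern exactness and do not rule out asymptotic convergence of SOCP hierarchies. We have not tried to minimize the number of square roots in Theorem 3.1, and we do not know the smallest dimension in which Theorem 5.2 holds. We also leave open whether Theorem 5.3 holds for the minimax problem $(R)$ itself.
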